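\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Brot}{\mathcal{B}^{\mathrm{rot}}_\omega}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\TV}{TV}

\title{Rotation Invariant $L^1$-Approximation of 2D Bar Codes\\ and an Obstruction from the Coarea Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choksi, van Gennip and Oberman showed that anisotropic total variation with $L^1$ fidelity returns a 2D bar code of $X$-dimension $\omega$ unchanged when the fidelity parameter exceeds $4/\omega$, provided the code is aligned with the axes. We construct a convex, rotation invariant regularizer, within a factor $4/\pi$ of the isotropic total variation, which has the same optimal threshold in every orientation. This holds for all bar codes whose $X$-dimension and edge lengths are at least $\omega$, in particular for all matrix codes of module size $\omega$. If the factor $4/\pi$ is replaced by $1+\e$, the best threshold is of order $1/(\e\omega)$ for small $\e$. We then prove that no such regularizer satisfies the coarea formula. A submodular set function which preserves all matrix codes of one module size in two orientations, at one fidelity parameter, cannot control the perimeter. With three orientations and lower semicontinuity, its value on every $N\times N$ binary pattern inside a module is $O(\log N)$.
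\end{abstract}

\section{Introduction}

This article asks whether a variational method has to know the orientation of a 2D bar code in order to preserve it. The isotropic total variation $\TV(u)=\int_{\R^2}|\nabla u|$ needs no such knowledge, but it rounds off corners at every value of the fidelity parameter. Choksi, van Gennip and Oberman \cite{CGO} therefore use
\[
F_1(u):=\int_{\R^2}|u_x|+|u_y|+\lambda\|u-f\|_{L^1(\R^2)}.
\]
They prove that $F_1$ is \emph{faithful} to every axis-parallel bar code $f$ whose $X$-dimension, the length of its shortest black or white run, is at least $\omega$: for $\lambda>4/\omega$ the unique minimizer is $f$ itself \cite[Corollary 4.2]{CGO}. In a footnote they single out the required alignment as a significant drawback, and suggest aligning the image beforehand or rotating the anisotropy. We show that the drawback can be removed within convex minimization, and that the coarea formula must be given up to do so.

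Let $e_\theta:=(\cos\theta,\sin\theta)$, $e_\theta^\perp:=(-\sin\theta,\cos\theta)$ and $|v|_\theta:=\max\{|v\cdot e_\theta|,|v\cdot e_\theta^\perp|\}$. The anisotropic total variation of \emph{orientation} $\theta$, an angle modulo $\pi/2$, is
\[
\TV_\theta(u):=\sup\Big\{\int_{\R^2}u\dvg v:\ v\in C_c^1(\R^2;\R^2),\ |v|_\theta\le1\Big\}
=\int_{\R^2}|e_\theta\cdot\nabla u|+|e_\theta^\perp\cdot\nabla u|.
\]
For $\e>0$ put
\begin{align*}
\mathcal P&:=\Big\{p\in L^2(\R^2):\ \int pu\le\TV_\theta(u)\ \text{for all $\theta$ and all }u\in BV(\R^2)\Big\},\\
\mathcal P_\e&:=\Big\{p\in\mathcal P:\ \int pu\le(1+\e)\TV(u)\ \text{for all }u\in BV(\R^2)\Big\}.
\end{align*}
Given a signal $f\in L^1(\R^2)$ and $\lambda>0$, we study two functionals on $BV(\R^2)$.
\begin{itemize}
\item \emph{Denoising without alignment}:
\[
F(u):=R(u)+\lambda\|u-f\|_{L^1(\R^2)},\qquad R(u):=\sup_{p\in\mathcal P}\int_{\R^2}pu .
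\]
The seminorm $R$ is the closed convex envelope of $\min_\theta\TV_\theta$, and $\TV\le R\le\frac4\pi\TV$.
\item \emph{Denoising close to the isotropic model}:
\[
F_\e(u):=R_\e(u)+\lambda\|u-f\|_{L^1(\R^2)},\qquad R_\e(u):=\sup_{p\in\mathcal P_\e}\int_{\R^2}pu .
\]
Here $\TV\le R_\e\le(1+\e)\TV$.
\end{itemize}
Both regularizers are invariant under rigid motions and scale like a length (Lemma~\ref{lem:props}). Neither depends on the signal or on $\omega$. Since $\min_\theta(|\xi\cdot e_\theta|+|\xi\cdot e_\theta^\perp|)=|\xi|$, one might expect $R$ to be just $\TV$. It is not, because the convex envelope may only split $\nabla u$ into pieces that are themselves gradients.

We address three questions.
\begin{enumerate}
\item Is $F$ faithful to bar codes of unknown orientation, and for which $\lambda$?
\item How close to the isotropic total variation can a regularizer be and still preserve corners?
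\item The reformulation of binary denoising in \cite[Lemma 5.1]{CGO} rests on the coarea formula, as do graph cut methods. Can a convex regularizer with this property be faithful in more than one orientation?
\end{enumerate}

Theorem~\ref{thm:main} answers Question 1. If the $X$-dimension and the edge lengths are at least $\omega$, then $F$ is faithful for $\lambda>4/\omega$, exactly as in the aligned case. The image may contain several codes with different orientations, at distance at least $\omega$ from each other. The constant $4$ is optimal and the condition on the edges cannot be dropped (Remark~\ref{rem:sharp}). Theorem~\ref{thm:eps} answers Question 2: every $\e>0$ is possible, and the best threshold is $(4+1/\e)/\omega$ up to a factor less than $6$. Theorem~\ref{thm:coarea} answers Question 3. A convex regularizer with a coarea formula which preserves all matrix codes of one module size in two orientations, at a common $\lambda$, does not control the perimeter. If it does so in three orientations and is lower semicontinuous, it controls no fractional perimeter either.

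\medskip
The exact recovery results closest to ours fix the anisotropy in advance. Besides \cite{CGO}, they include the work of Esedo\=glu and Osher \cite{EO} on Wulff shapes, the descriptions of anisotropic $\TV$-$L^1$ minimizers by Duval \cite{Duval} and Dabrock \cite{Dabrock}, and the recovery of images with axis-parallel edges from Fourier data by Holler and Wirth \cite{HW}. For rotated rectangles, Berkels et al.\ \cite{BBDNR} minimize a nonconvex energy jointly over the image and a field of angles, and Setzer, Steidl and Teuber \cite{SST} estimate the angles in a first step. Our $R$ is an infimal convolution of directional regularizers, and that device is not new: see Holler and Kunisch \cite{HK} for finitely many directions and Bredies et al.\ \cite{BCHKS} for a continuum. The set functions in Question 3 are the generalized perimeters of \cite{CGL,CMP}, without any invariance assumption. To our knowledge, neither the faithfulness of a convex rotation invariant model to rotated bar codes nor the obstruction for generalized perimeters has been proved before.

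\section{Minimizers of $F$}

We use the following sufficient condition. Its proof is the argument of Meyer \cite{Meyer} and of Chan and Esedo\=glu \cite{CE}, as in \cite[Theorem 3.2]{CGO}.

\begin{lemma}\label{lem:cert}
Let $f\in BV(\R^2)$ and let $p\in L^\infty(\R^2)$ have compact support. Suppose that for every $\theta$ there is a compactly supported vector field $v_\theta$ with $|v_\theta|_\theta\le1$ a.e.\ and $\dvg v_\theta=p$ in distributions. Then $p\in\mathcal P$. If moreover $R(f)\le\int pf$, then
\begin{equation}\label{eq:growth}
F(u)\ge F(f)+\big(\lambda-\|p\|_{L^\infty}\big)\|u-f\|_{L^1}\qquad\text{for all }u\in BV(\R^2).
\end{equation}
\end{lemma}
\begin{proof}
Mollifications of $v_\theta$ are admissible in the definition of $\TV_\theta$, and their divergences converge to $p$ in $L^2$. As $BV(\R^2)\subset L^2(\R^2)$, this gives $p\in\mathcal P$. Hence
\[
R(u)\ge\int pu\ge R(f)+\int p(u-f)\ge R(f)-\|p\|_{L^\infty}\|u-f\|_{L^1}.\qedhere
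\]
\end{proof}

The field may depend on $\theta$, but its divergence may not. A single field for all $\theta$ would have Euclidean length at most $1$ and would only certify minimizers of the isotropic model.

We now construct such a family of fields around one edge. For $\ell\ge0$ consider the trapezoid
\[
T:=\{(x,y):0<x<1,\ |y|<\ell+x\}.
\]
It consists of the rectangle $T_0:=T\cap\{|y|<\ell\}$ and the triangles $T_\pm:=T\cap\{\pm y\ge\ell\}$. Its side on the line $x=1$, of length $2\ell+2$, represents the edge. Let $\iota(x,y):=(2-x,-y)$ be the reflection in the midpoint of that side, so that $T$ and $\iota(T)$ form a hexagon (a square if $\ell=0$). Define $q:=1$ on $T_0$, $q:=2$ on $T_\pm$, $q:=-q\circ\iota$ on $\iota(T)$, and $q:=0$ elsewhere. Then
\begin{equation}\label{eq:mass}
\int_Tq=2\ell+2 .
\end{equation}

\begin{lemma}\label{lem:edge}
The equation $\dvg w=q$ has distributional solutions on $\R^2$ which vanish outside $T\cup\iota(T)$ and obey the following bounds.
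\begin{enumerate}
\item[(i)] For every $\theta$ there is a solution with $|w|_\theta\le1$.
\item[(ii)] If $\ell>0$, there is a solution with $|w|\le1+\frac1{4\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to find $w=(w_1,w_2)$ on $T$, polynomial on each of $T_0,T_+,T_-$, such that
\begin{itemize}
\item[(a)] $\dvg w=q$ on each of the three pieces,
\item[(b)] $w_2$ is continuous across $y=\pm\ell$,
\item[(c)] $w$ is tangent to the sides of $T$ other than the one on $x=1$,
\item[(d)] $y\mapsto w_1(1,y)$ is even.
\end{itemize}
Indeed, set $w:=w\circ\iota$ on $\iota(T)$ and $w:=0$ elsewhere. Composition with $\iota$ reverses the sign of the divergence, and by (b)--(d) the normal component of $w$ has no jumps.

(i) We may assume $0\le\theta<\pi/2$. Put $\sigma:=\cos\theta+\sin\theta\in[1,\sqrt2]$ and $\tau:=\cos\theta-\sin\theta\in[-1,1]$. On $T_0$ let
\[
w(x,y):=\big(x,\ \tau(1-2x)\big).
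\]
On $T_\pm$ let $w$ be the affine map with vertex values
\[
w(0,\pm\ell)=(\pm\tau,\tau),\qquad w(1,\pm\ell)=(\sigma,-\tau),\qquad w(1,\pm(\ell+1))=(2-\sigma)(1,\pm1).
\]
On $T_0$ the divergence is $1$. On $T_\pm$ we have $\partial_xw_1=\sigma\mp\tau$ and $\partial_yw_2=2-\sigma\pm\tau$, so it is $2$. On $y=\pm\ell$ both definitions give $w_2=\tau(1-2x)$. On $x=0$ the formula for $T_0$ gives $w_1=0$, and at both ends of the slanted side of $T_\pm$ the value of $w$ is a multiple of its direction $(1,\pm1)$. The values of $w_1$ on $x=1$ do not depend on the sign $\pm$. Thus (a)--(d) hold.

By convexity, the bound $|w|_\theta\le1$ need only be checked at the vertices of each piece. Since $|(1,\pm1)|_\theta=\sigma$,
\[
|(\pm\tau,\tau)|_\theta=|\tau|\sigma=|\cos2\theta|\le1,\qquad |(2-\sigma)(1,\pm1)|_\theta=1-(\sigma-1)^2\le1 .
\]
Next, $(\sigma,-\tau)=e_\theta-e_\theta^\perp$, so $|(\sigma,-\tau)|_\theta=1$. The vertex values on $T_0$ are $(0,\tau)$ and $(1,-\tau)$. We have $|(0,\pm\tau)|_\theta\le|\tau|\le1$, and $(1,-\tau)$ lies on the segment from $(0,-\tau)$ to $(\sigma,-\tau)$.

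(ii) On $T_0$ let
\[
w(x,y):=\Big(x+\frac{2x-x^2}{4\ell},\ -\frac{(1-x)y}{2\ell}\Big),
\]
and on $T_\pm$ let $w$ be affine with
\[
w(0,\pm\ell)=-\tfrac12(1,\pm1),\qquad w(1,\pm\ell)=(1,0),\qquad w(1,\pm(\ell+1))=\tfrac12(1,\pm1).
\]
The divergence is $1$ on $T_0$ and $\frac32+\frac12$ on $T_\pm$. On $y=\pm\ell$ both definitions give $w_2=\mp\frac12(1-x)$, and (c), (d) hold as before. Finally $|w|\le1$ on $T_\pm$, and $|w|\le x+\frac1{4\ell}+\frac12(1-x)\le1+\frac1{4\ell}$ on $T_0$.
\end{proof}

\section{$F$ and rotated 2D bar codes}

An \emph{aligned bar code} is a finite union $S$ of closed, nondegenerate, axis-parallel rectangles. We call $S$ black and its complement white. Its \emph{$X$-dimension} is the least length of a black or white run on a horizontal or vertical line that contains no segment of $\partial S$. A \emph{vertex} is a point where a horizontal and a vertical segment of $\partial S$ meet. This includes points where two black rectangles touch diagonally. The vertices cut $\partial S$ into \emph{edges}. A \emph{bar code of orientation $\theta$} is an aligned bar code rotated by $\theta$.

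Let $\Brot$ be the set of characteristic functions of finite unions $S_1\cup\dots\cup S_k$ such that
\begin{itemize}
\item each $S_j$ is a bar code, of any orientation, whose $X$-dimension and edge lengths are at least $\omega$;
\item $\operatorname{dist}(S_i,S_j)\ge\omega$ for $i\ne j$.
\end{itemize}
A \emph{matrix code of module size $\omega$} is a finite union of cells of a square grid of spacing $\omega$, in any position. All of these, and so all QR codes of that module size, belong to $\Brot$.

For $z=\sum_j\chi_{S_j}\in\Brot$, with $S_j$ of orientation $\theta_j$, we have $\TV(z)\le R_\e(z)\le R(z)\le\sum_j\TV_{\theta_j}(\chi_{S_j})=\TV(z)$. Hence
\begin{equation}\label{eq:value}
R(z)=R_\e(z)=\TV(z).
\end{equation}

\begin{lemma}\label{lem:assemble}
Let $z=\chi_S\in\Brot$ and $0<t\le\omega$. There is a function $p$ with
\[
\|p\|_{L^\infty}\le\frac4t,\qquad\int pz=\TV(z),
\]
such that for every $\theta$ we have $p=\dvg v_\theta$ for a field with $|v_\theta|_\theta\le1$. If $t<\omega$, then also $p=\dvg v$ for a field with $|v|\le1+\frac{t}{4(\omega-t)}$. The function $p$ and all these fields vanish at distance greater than $t/2$ from $\partial S$.
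\end{lemma}
\begin{proof}
For an edge $\Gamma$ of length $|\Gamma|$ put $\ell:=|\Gamma|/t-1\ge(\omega-t)/t$. Choose a map $\Phi(\xi)=x_0+\frac t2O\xi$, with $O$ a rotation, which sends the side of $T$ on $x=1$ onto $\Gamma$ and sends $T$ to the black side of $\Gamma$. Let $H_\Gamma:=\Phi(T\cup\iota(T))$.

We claim that the sets $H_\Gamma$ are pairwise disjoint. Every point of $H_\Gamma$ is at distance less than $\omega/2$ from $\Gamma$, so we need only consider the edges of one code $S_j$, which we may take to be aligned. By the bound on the $X$-dimension, the two open rectangles of depth $\omega$ erected on $\Gamma$ lie inside and outside $S_j$, respectively. Let $x\in H_\Gamma$ have distance $d$ from $\Gamma$. Then $0<2d<\omega$, and the projection of $x$ onto $\Gamma$ is farther than $d$ from both endpoints. So the closed axis-parallel square of side $2d$ centred at $x$ meets $\partial S_j$, and does so only in the relative interior of $\Gamma$. Thus $\Gamma$ is the unique edge of $S_j$ nearest to $x$ in the maximum norm, which proves the claim. We also see that $z=1$ on $\Phi(T)$ and $z=0$ on $\Phi(\iota(T))$.

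Define $p:=\frac2t\,q\circ\Phi^{-1}$ on each $H_\Gamma$, and $p:=0$ elsewhere. Then $|p|\le4/t$, and by \eqref{eq:mass}
\[
\int_{H_\Gamma}pz=\frac t2(2\ell+2)=|\Gamma| .
\]
Summing over the edges gives $\int pz=\TV(z)$. If $O$ is the rotation by $\varphi$, take $w$ from Lemma~\ref{lem:edge}(i) for the angle $\theta-\varphi$, and note that $|Ow|_\theta=|w|_{\theta-\varphi}$. The sum over all edges of the fields $Ow\circ\Phi^{-1}$ is the required $v_\theta$. The field $v$ is obtained in the same way from Lemma~\ref{lem:edge}(ii).
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in\Brot$ be the signal in $F$. Then
\[
F(u)\ge F(f)+\Big(\lambda-\frac4\omega\Big)\|u-f\|_{L^1(\R^2)}\qquad\text{for all }u\in BV(\R^2).
\]
In particular $f$ minimizes $F$ if $\lambda\ge4/\omega$, and it is the only minimizer if $\lambda>4/\omega$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:assemble} for $t=\omega$ with \eqref{eq:value} and Lemma~\ref{lem:cert}.
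\end{proof}

\begin{remark}\label{rem:sharp}
Let $G$ be any regularizer with $G(0)=0$ which, like $R$, assigns to every rotated bar code its perimeter. Comparing a square of side $\omega$ with $u=0$ shows that $G$ needs $\lambda\ge4/\omega$.

Moreover, $G$ has no threshold that depends on the $X$-dimension alone. Let $\omega$ and $L>2\omega$ be integer multiples of $h$. Let $A:=\{|x|+|y|\le L\}$, a bar code of orientation $\pi/4$, and let $S$ be the union of the cells of the grid $h\mathbb Z^2$ contained in $A\cap[-L+\omega,L-\omega]^2$. Then $S$ has $X$-dimension at least $\omega$, shortest edge $h$ and perimeter $8(L-\omega)$, and $|A\setminus S|\le4\omega^2+2Lh$. If $\chi_S$ minimizes $G+\lambda\|\cdot-\chi_S\|_{L^1}$, comparison with $\chi_A$ gives
\[
\lambda\ge\frac{8(L-\omega)-4\sqrt2L}{4\omega^2+2Lh},
\]
which exceeds $1/h$ for large $L$.
\end{remark}

If the possible orientations form a finite list, the envelope can be replaced by an explicit convex problem, which also identifies the orientation of each code.

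\begin{corol}\label{cor:angles}
Let $\theta_1,\dots,\theta_n$ be distinct modulo $\pi/2$ and include the orientations of all codes in $f\in\Brot$. Write $f=\sum_if_i$, where $f_i$ collects the codes of orientation $\theta_i$. If $\lambda>4/\omega$, then $(f_1,\dots,f_n)$ is the unique minimizer over $BV(\R^2)^n$ of
\[
\sum_{i=1}^n\TV_{\theta_i}(u_i)+\lambda\Big\|\sum_{i=1}^nu_i-f\Big\|_{L^1(\R^2)} .
\]
\end{corol}
\begin{proof}
This energy is at least $F(\sum u_i)$, and it equals $\TV(f)=F(f)$ at $(f_i)$. By Theorem~\ref{thm:main}, $(f_i)$ is a minimizer, and every minimizer has $\sum u_i=f$ and $\sum\TV_{\theta_i}(u_i)=\TV(f)$. So equality holds throughout
\[
\TV(f)\le\sum_i\TV(u_i)\le\sum_i\TV_{\theta_i}(u_i).
\]
The first equality gives $\nabla u_i=\alpha_i\nabla f$ with Borel functions $\alpha_i\ge0$ that sum to $1$. The second forces $\alpha_i=0$ a.e.\ on the edges of codes whose orientation is not $\theta_i$. Hence $\nabla u_i=\nabla f_i$, and so $u_i=f_i$.
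\end{proof}

The functional $F$ also removes small, separated specks away from the edges, whatever their amplitude.

\begin{corol}\label{cor:noise}
Let $z=\chi_S\in\Brot$, $0<t\le\omega$ and $\lambda>4/t$. Let $f\in L^1(\R^2)$ agree with $z$ outside finitely many discs $B_i=B(x_i;r_i)$ with $r_i<2/\lambda$. Suppose that the discs $B_i':=B(x_i;\sqrt2r_i)$ have disjoint closures contained in $U:=\{x:\operatorname{dist}(x,\partial S)>t/2\}$. Then $z$ is the unique minimizer of $F$.
\end{corol}
\begin{proof}
Take $p$ from Lemma~\ref{lem:assemble} and write $g:=u-z$. The fields $v_\theta$ vanish on $U$, so $p+\dvg\phi\in\mathcal P$ whenever $\phi\in C_c^1(U;\R^2)$ and $|\phi|\le1$. Therefore
\[
R(u)-R(z)\ge|\nabla g|(U)-\frac4t\int_{U^c}|g| .
\]
Consider the outward radial field about $x_i$ whose length at radius $\rho$ is $\rho/r_i$ in $B_i$, $(2r_i^2-\rho^2)/(r_i\rho)$ in $B_i'\setminus B_i$, and $0$ elsewhere. It is Lipschitz and has length at most $1$. Its divergence is $2/r_i$ in $B_i$ and $-2/r_i$ in $B_i'\setminus B_i$. Testing it against $|g|$ gives
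\[
\int_{B_i}|g|-\int_{B_i'\setminus B_i}|g|\le\frac{r_i}2|\nabla g|(B_i').
\]
Now $|u-f|-|z-f|$ is at least $-|g|$ on the $B_i$ and equals $|g|$ elsewhere. Hence
\[
F(u)-F(z)\ge\Big(1-\frac\lambda2\max_ir_i\Big)|\nabla g|(U)+\Big(\lambda-\frac4t\Big)\int_{\R^2\setminus\bigcup B_i'}|g| .
\]
The right-hand side is nonnegative. If it vanishes, then $g=0$ outside the $B_i'$ and $g$ is constant on a neighbourhood of each $\overline{B_i'}$, so $g=0$.
\end{proof}

\section{Minimizers of $F_\e$}

An arbitrarily small rotation invariant change of the isotropic total variation already stops the rounding of corners. The next theorem determines the cost in the fidelity parameter.

\begin{theorem}\label{thm:eps}
Let $\e>0$.
\begin{enumerate}
\item[(i)] If $f\in\Brot$ and $\lambda>(4+1/\e)/\omega$, then $f$ is the unique minimizer of $F_\e$.
\item[(ii)] Let $G$ be any functional on $BV(\R^2)$ with $\TV\le G\le(1+\e)\TV$, and let $Q$ be a square of side $\omega$. If $\chi_Q$ minimizes $G+\lambda\|\cdot-\chi_Q\|_{L^1}$, then
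\[
\lambda\ge\frac1\omega\max\Big\{4,\ \frac{4-\pi}{4\e}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:assemble} with $t:=4\e\omega/(1+4\e)$. Then $t/(4(\omega-t))=\e$, so mollifying $v_\theta$ and $v$ shows that $p\in\mathcal P_\e$. Also $\|p\|_{L^\infty}\le(4+1/\e)/\omega$, and $\int pf=R_\e(f)$ by \eqref{eq:value}. The proof of \eqref{eq:growth} now applies to $F_\e$.

(ii) Comparison with $u=0$ gives $\lambda\ge4/\omega$. We may therefore round the corners of $Q$ by quarter circles of radius $\rho:=1/\lambda$. This removes area $(4-\pi)\rho^2$ and length $2(4-\pi)\rho$. By minimality,
\[
4\omega\le(1+\e)\big(4\omega-2(4-\pi)\rho\big)+\lambda(4-\pi)\rho^2\le4\omega+4\e\omega-\frac{4-\pi}\lambda.\qedhere
\]
\end{proof}

\section{Regularizers with a coarea formula}

In this section a \emph{polygonal set} is a finite union of triangles, and sets are identified if they differ by a null set. Let $J$ be a function from the polygonal sets to $[0,\infty]$ with
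\begin{equation}\label{eq:submod}
J(\emptyset)=0,\qquad J(X\cup Y)+J(X\cap Y)\le J(X)+J(Y).
\end{equation}
As is well known (cf.\ \cite{CGL}), $J(X):=G(\chi_X)$ satisfies \eqref{eq:submod} whenever $G\ge0$ is convex, $G(0)=0$, and the coarea formula $G(u)=\int_0^\infty G(\chi_{\{u>s\}})\,ds$ holds for $u\ge0$. To see this, take $u=\frac12(\chi_X+\chi_Y)$. Examples are all anisotropic total variations, including spatially varying ones, and the nonlocal total variations proposed at the end of \cite{CGO}, for weights that do not depend on the signal.

Fix $\lambda,\omega>0$. We say that $J$ \emph{preserves the orientation $\theta$} if every matrix code $S$ of module size $\omega$ and orientation $\theta$, in any position, satisfies
\begin{equation}\label{eq:preserve}
J(S)\le J(X)+\lambda|X\triangle S|\qquad\text{for all polygonal }X.
\end{equation}
This is weaker than faithfulness, since we ask neither for uniqueness nor for minimality among nonbinary images.

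\begin{theorem}\label{thm:coarea}
Let $J$ satisfy \eqref{eq:submod}.
\begin{enumerate}
\item[(i)] Suppose that $J$ preserves two distinct orientations. Then there are polygonal sets $Y_N$, $N\ge1$, contained in one bounded set, with
\[
J(Y_N)\le C\lambda\omega^2\qquad\text{and}\qquad\TV(\chi_{Y_N})\ge2\omega\sqrt N .
\]
\item[(ii)] Suppose that $J$ preserves three distinct orientations and is lower semicontinuous under $L^1$ convergence. Then every polygonal set $E$ of diameter at most $2\omega$ whose boundary lies on $N\ge2$ lines satisfies
\[
J(E)\le C\lambda\omega^2\log N .
\]
\end{enumerate}
The constants $C$ depend only on the angles between the orientations.
\end{theorem}

One orientation is not enough in (i), since $\TV_0$ dominates the perimeter and preserves the orientation $0$ for $\lambda\ge4/\omega$.

Call a square of side $\omega$ \emph{admissible} if its orientation is preserved by $J$. The usual comparison of unions and intersections shows that painting an admissible square black or white raises $J$ by at most $\lambda$ times the area that changes colour. We will draw fine patterns with these large squares while repainting little area.

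\begin{lemma}\label{lem:paint}
Let $X,Y$ be polygonal sets on which $J$ is finite. Let $W$ be a locally finite union, and $Q$ a finite union, of admissible squares. Then $J(Q)\le\lambda|Q|$ and
\begin{align}
J(X\setminus W)&\le J(X)+\lambda|X\cap W|,\label{eq:erase}\\
J(X\cup Y)&\le J(Y)+\big(J(X)-J(Q)\big)+\lambda|Q\setminus(X\cap Y)|\qquad\text{if }X\subset Q.\label{eq:glue}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:preserve} with the empty set as competitor, $J$ is finite on matrix codes of a preserved orientation. Let $A$ be one admissible square. Let $S$ be a square block of modules, centred at $A$ and large enough to contain $X$, with the module $A$ removed. By \eqref{eq:submod} and \eqref{eq:preserve},
\begin{align*}
J(X\setminus A)=J(X\cap S)&\le J(X)+J(S)-J(X\cup S)\le J(X)+\lambda|X\cap A|,\\
J(X\cup A)&\le J(X)+J(A)-J(X\cap A)\le J(X)+\lambda|A\setminus X| .
\end{align*}
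Iterating the first line gives \eqref{eq:erase}. Iterating the second gives $J(Q)\le J(Z)+\lambda|Q\setminus Z|$ for every polygonal $Z\subset Q$. The choice $Z=\emptyset$ yields $J(Q)\le\lambda|Q|$, and the choice $Z=X\cap Y$ together with \eqref{eq:submod} yields \eqref{eq:glue}.
\end{proof}

In \eqref{eq:erase} we may take for $W$ any finite union of quadrants and half-planes of preserved orientations. We will also use that for $0<\theta<\pi/2$ and $a\in\R^2$,
\begin{equation}\label{eq:tip}
\big|\{x:\ x_1\le a_1,\ x_2\le a_2,\ (x-a)\cdot e_\theta\ge-r\}\big|=\frac{r^2}{\sin2\theta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:coarea}(i)]
After a rotation, the orientations are $0$ and $\theta\in(0,\pi/2)$. Put $r:=\omega/\sqrt N$ and $\Pi:=\{x\cdot e_\theta>0\}$. For $i=1,\dots,N$ define
\[
a^i:=re_\theta+\frac{i\omega}Ne_\theta^\perp,\qquad Q_i:=a^i-[0,\omega]^2,\qquad \Sigma_i:=\Big\{|(x-a^i)\cdot e_\theta^\perp|\le\frac\omega{4N}\Big\}.
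\]
The tip $Q_i\cap\Pi$ has area at most $r^2/\sin2\theta$. We carve it into a needle by setting $X_i:=Q_i\setminus(\Pi\setminus\Sigma_i)$. Since $\Pi\setminus\Sigma_i$ consists of two quadrants of orientation $\theta$, \eqref{eq:erase} gives $J(X_i)\le J(Q_i)+\lambda r^2/\sin2\theta$.

The rectangle $Z_0:=\{-2\omega\le x\cdot e_\theta\le0,\ |x\cdot e_\theta^\perp|\le3\omega\}$ contains every $Q_i\setminus\Pi$, and $J(Z_0)\le12\lambda\omega^2$. Put $Z_i:=Z_{i-1}\cup X_i$. Then $X_i\cap Z_{i-1}\supset Q_i\setminus\Pi$, so \eqref{eq:glue} gives $J(Z_i)\le J(Z_{i-1})+2\lambda r^2/\sin2\theta$. Hence $Y_N:=Z_N$ satisfies
\[
J(Y_N)\le\Big(12+\frac2{\sin2\theta}\Big)\lambda\omega^2 .
\]
Each line $\{x\cdot e_\theta=s\}$ with $0<s<r$ meets $Y_N$ in $N$ separated intervals of positive length. So the perimeter of $Y_N$ is at least $2Nr=2\omega\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarea}(ii)]
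After a rotation, the orientations are $0<\theta_1<\theta_2<\pi/2$. Write $d_i:=e_{\theta_i}$ and
\[
L:=\frac{2\omega}{\sin(\theta_2-\theta_1)},\qquad m:=\frac{16}{\sin2\theta_1}+\frac{16}{\sin2\theta_2}.
\]
We carve each small piece of $E$ out of the corner of a large black rectangle, and merge the pieces four at a time.

\emph{Step 1: rhombi.} The rhombus with apex $a$ and side $r$, and its concentric triple, are
\[
D:=\{a-s_1d_1-s_2d_2:0\le s_1,s_2\le r\},\qquad D^*:=\{a-s_1d_1-s_2d_2:-r\le s_1,s_2\le2r\}.
\]
We write $r_D$ for the side of $D$. Choose a rhombus $D_0\supset E$ with side $L$ and apex $a^0$. Repeated subdivision into four children produces $4^j$ rhombi of generation $j$, with side $2^{-j}L$. Each rhombus lies in the triple of each of its children.

For such a rhombus $D$, with apex $a$ and side $r$, let $Q_D$ be the axis-parallel rectangle with lower left corner $a^0-(3L,3L)$ and upper right corner $a$. Its sides have length at least $L\ge\omega$, so it is a finite union of admissible squares. Both $d_i$ have positive coordinates. Hence $D\subset Q_D$, and $Q_{D'}\subset Q_D$ for every child $D'$ of $D$, with equality for the child that has apex $a$. Put
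\[
\Pi_i:=\{(x-a)\cdot d_i\ge-4r\},\qquad\Sigma_i:=D+\R d_i,\qquad W_D:=(\Pi_1\setminus\Sigma_1)\cup(\Pi_2\setminus\Sigma_2).
\]
The set $W_D$ is a union of four quadrants of preserved orientations. From $D^*\subset\Pi_1\cap\Pi_2$, $\Sigma_1\cap\Sigma_2=D$ and \eqref{eq:tip} we obtain
\begin{equation}\label{eq:W}
D^*\setminus W_D=D,\qquad|Q_D\cap W_D|\le|Q_D\cap(\Pi_1\cup\Pi_2)|\le mr^2 .
\end{equation}

\emph{Step 2: a tree.} Fix $n$, and let $E_n$ be the union of the rhombi of generation $n$ contained in $E$. Starting from $D_0$, subdivide every rhombus of generation less than $n$ whose interior meets one of the $N$ lines. This gives a finite tree $\mathcal T$, each leaf of which is contained in $E_n$ or disjoint from it. A line meets the interiors of at most $2^j$ rhombi of generation $j-1$. So $\mathcal T$ has at most $\min\{4^j,4N2^j\}$ members of generation $j$, and
\begin{equation}\label{eq:tree}
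\sum_{D\in\mathcal T}r_D^2\le L^2\sum_{j\ge0}\min\{1,4N2^{-j}\}\le L^2(\log_2N+5).
\end{equation}

\emph{Step 3: induction from the leaves.} We claim that for every $D\in\mathcal T$ there is a polygonal set $X_D\subset Q_D$ with
\begin{itemize}
\item[(a)] $X_D\cap D^*=E_n\cap D$,
\item[(b)] $|Q_D\setminus X_D|\le2mr_D^2$,
\item[(c)] $J(X_D)\le J(Q_D)+4m\lambda\sum_{D'\in\mathcal T,\,D'\subset D}r_{D'}^2$.
\end{itemize}
If $D$ is a leaf, take $X_D:=Q_D\setminus W_D$ when $D\subset E_n$, and $X_D:=Q_D\setminus\Pi_1$ otherwise. Then (a)--(c) follow from \eqref{eq:W}, the inclusion $D^*\subset\Pi_1$, and \eqref{eq:erase}.

Now let $D$ have side $r$ and children $D_1,\dots,D_4$, numbered so that $Q_{D_1}=Q_D$. Abbreviate $X_k:=X_{D_k}$ and $Q_k:=Q_{D_k}$, and put $Z_k:=X_1\cup\dots\cup X_k$. For $k=2,3,4$, property (b) of the children gives
\[
|Q_k\setminus(X_k\cap Z_{k-1})|\le|Q_k\setminus X_k|+|Q_1\setminus X_1|\le mr^2 .
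\]
Define $X_D:=Z_4\setminus W_D$. Three applications of \eqref{eq:glue} and one of \eqref{eq:erase} give
\[
J(X_D)\le J(Q_D)+\sum_{k=1}^4\big(J(X_k)-J(Q_k)\big)+4m\lambda r^2 ,
\]
which proves (c). Since $D\subset D_k^*$, we have $X_k\cap D=E_n\cap D_k$. By \eqref{eq:W} it follows that $X_D\cap D^*=Z_4\cap D=E_n\cap D$, which is (a). Finally
\[
|Q_D\setminus X_D|\le|Q_1\setminus X_1|+|Q_D\cap W_D|\le\tfrac32mr^2,
\]
which gives (b).

\emph{Step 4: conclusion.} The complement of $D_0$ is a union of four half-planes of preserved orientations. By (a), erasing it from $X_{D_0}$ leaves $E_n$, at a cost of at most $\lambda|Q_{D_0}|=9\lambda L^2$. Also $J(Q_{D_0})\le9\lambda L^2$. By (c) and \eqref{eq:tree},
\[
J(E_n)\le\big(18+4m(\log_2N+5)\big)\lambda L^2 .
\]
The bound does not depend on $n$, and $\chi_{E_n}\to\chi_E$ in $L^1$. Lower semicontinuity completes the proof.
\end{proof}

\begin{remark}
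Part (ii) applies to every binary image on an $N\times N$ subdivision of one module, since its boundary lies on $2N+2$ lines. For even $N$ the checkerboard $E$ has perimeter $2N\omega$. For $0<s<1$ its fractional perimeter $\int_E\int_{E^c}|x-y|^{-2-s}\,dy\,dx$ is at least $c_s\omega^{2-s}N^s$, as one sees by keeping only pairs of adjacent pixels. So in the setting of (ii) no fractional perimeter is bounded by a multiple of $1+J$, even on subsets of one module. This already happens if $J$ is only asked to preserve the orientations $-\theta,0,\theta$ for one small $\theta>0$. Part (i) and Theorems~\ref{thm:main} and~\ref{thm:eps} show that $R$ and $R_\e$ violate the coarea formula.
\end{remark}

\section{Discussion}

Consider three properties of a convex regularizer: it dominates the perimeter, it satisfies the coarea formula, and at one value of $\lambda$ it preserves all matrix codes of a given module size in more than one orientation. The anisotropic total variation of \cite{CGO} has the first two. The envelope $R$ has the first and the third, in all orientations and with the same threshold. By Theorem~\ref{thm:coarea}, no regularizer has all three.

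Several problems remain open.
\begin{itemize}
\item \textbf{The logarithm.} We do not know whether the factor $\log N$ in Theorem~\ref{thm:coarea}(ii) is needed, nor exactly which fractional perimeters can be controlled when only two orientations are preserved.
\item \textbf{Perspective.} The footnote in \cite{CGO} also mentions skewed views. One can take the convex envelope over sheared anisotropies as well, but Lemma~\ref{lem:edge} covers only rotations.
\item \textbf{Blur and computation.} Our results concern denoising, and we neither use nor extend the deblurring statements of \cite{CGO}. The problem in Corollary~\ref{cor:angles} becomes a linear program after discretization by finite differences. We have not tested it numerically.
\end{itemize}

\appendix
\section{Properties of $R$ and $R_\e$}

\begin{lemma}\label{lem:props}
The functionals $R$ and $R_\e$ are seminorms on $BV(\R^2)$. They are invariant under isometries of $\R^2$, and are multiplied by $s$ when $u$ is replaced by $u(\cdot/s)$, $s>0$. They satisfy
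\[
\TV\le R_\e\le R\le\min_\theta\TV_\theta\le\frac4\pi\TV,\qquad R_\e\le(1+\e)\TV .
\]
On $BV(\R^2)$, $R$ agrees with the closed convex envelope in $L^2(\R^2)$ of $\min_\theta\TV_\theta$, extended by $+\infty$ outside $BV(\R^2)$. Both $F$ and $F_\e$ have a minimizer for every $f\in L^1(\R^2)$ and $\lambda>0$.
\end{lemma}
\begin{proof}
The sets $\mathcal P$ and $\mathcal P_\e$ are invariant under $p\mapsto-p$, under isometries, and under $p\mapsto s\,p(s\,\cdot)$. This gives the seminorm property and the invariances. Since $|v|_\theta\le|v|$, the set $\mathcal P_\e$ contains $\dvg v$ for all $v\in C_c^1(\R^2;\R^2)$ with $|v|\le1$, so $\TV\le R_\e$. The mean of $\TV_\theta(u)$ over $\theta$ is $\frac4\pi\TV(u)$. The remaining inequalities hold by definition.

Because $\min_\theta\TV_\theta$ is positively homogeneous, its convex conjugate is $0$ on $\mathcal P$ and $+\infty$ elsewhere. Its biconjugate is therefore the support function of $\mathcal P$, which is $R$.

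A minimizing sequence for $F$ or $F_\e$ is bounded in $BV(\R^2)$, and hence in $L^2(\R^2)$. A subsequence converges a.e.\ and weakly in $L^2$ to a function in $BV(\R^2)$. The regularizers are weakly lower semicontinuous as suprema of linear functionals, and Fatou's lemma applies to the fidelity term.
\end{proof}

\end{document}
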